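# A trade-off between order, centering and iteration-complexity for predictor-corrector algorithms via discretized parabolas

Claude

*Autonomous unpublished manuscript*

## Abstract

Mut and Terlaky showed that the Mizuno-Todd-Ye predictor-corrector algorithm can need $\Omega(n^{\frac12-\epsilon}L)$ iterations to reduce the barrier parameter by a factor $e^L$, where $L=\mathcal O(\log n)$. We obtain a tight bound that accounts for both the order of the steps and the amount of centering. Consider feasible primal-dual algorithms that start on the central path, stay in an $\ell_2$-neighborhood of it, and take power-series steps of a fixed order $r$. Let $r^*$ be the least odd integer with $r^*\ge r$. For $1\le L\le c_0\sqrt n$ and at most $B$ corrector steps, the worst-case number of steps is
$$\Theta\Big(\sqrt nL\,\Big(1+\Big(\frac{\sqrt nL}{1+B}\Big)^{1/r^*}\Big)\Big).$$
The lower bound uses eight equality constraints. It allows arbitrary step lengths when $r$ is odd, and assumes a constant predictor step length when $r$ is even. In particular, the bound $\mathcal O((\sqrt nL)^{1+1/r})$ of Monteiro, Adler and Resende is tight in this setting for every odd order, and can be improved for every even order. We prove corresponding results for a fixed centering parameter in wide two-sided neighborhoods.

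## 1 Introduction

Much of the theory of interior-point methods (IPMs) since Karmarkar [8] concerns the cost of following the central path of a linear optimization (LO) problem. Let $n$ be the number of variables, and let $L=\log(\mu_1/\mu_0)$, where the barrier parameter is to be reduced from $\mu_1$ to $\mu_0$.

The known upper bounds depend on how much an algorithm centers. The Mizuno-Todd-Ye (MTY) predictor-corrector algorithm [10] recenters after every predictor step and takes $\mathcal O(\sqrt nL)$ iterations. With a fixed centering parameter and no correctors, the bound is $\mathcal O(nL)$ [9, 10]. Power-series steps of order $r$ narrow the gap. Hung and Ye [6] obtained $\mathcal O(n^{\frac12+\frac1{2r}}L)$ iterations in wide neighborhoods. Monteiro, Adler and Resende [11] obtained $\mathcal O((\sqrt nL)^{1+1/r})$ iterations with no centering at all.

Lower bounds of order $n^{1/3}$ are due to Sonnevend, Stoer and Zhao [15], Todd [16], and Todd and Ye [17]. Mut and Terlaky [12] combined redundant Klee-Minty cubes [4, 13] with the curvature integral of [15, 18]. They showed that the MTY algorithm can need $\Omega(n^{\frac12-\epsilon}L)$ iterations, with $L$ and the dimension of order $\log n$, and they asked about long-step methods. The exponential lower bounds of [2, 3] address strong polynomiality. They use exponentially large $L$ and do not determine the exponents above.

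In this paper we relate the number of steps $N$ to the order $r$ and the *total centering* $\Lambda$. This is the sum, over all steps, of the step length times the centering parameter, so a full corrector contributes $1$ and a predictor contributes $0$. Put $r^*=r$ for odd $r$ and $r^*=r+1$ for even $r$. For fixed $r$ and $1\le L\le c_0\sqrt n$, Theorem 6.1 gives a problem on which
$$N=\Omega\Big(\sqrt nL\,\Big(1+\Big(\frac{\sqrt nL}{1+\Lambda}\Big)^{1/r^*}\Big)\Big).$$
The algorithm starts on the central path. It either stays in an $\ell_2$-neighborhood, or stays in a wide two-sided neighborhood with centering parameters bounded away from $1$. For odd $r$ its parameters are otherwise arbitrary. For even $r$ they must be constant outside corrector steps. Theorem 2.3 gives matching upper bounds. Under these assumptions the worst-case orders of growth are as follows.

| order | corrector after every step | fixed centering parameter in $(0,1)$ | no centering |
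|---|---|---|---|
| $1$ | $\sqrt nL$ | $nL$ | $nL^2$ |
| $2$ or $3$ | $\sqrt nL$ | $n^{2/3}L$ | $n^{2/3}L^{4/3}$ |
| $4$ or $5$ | $\sqrt nL$ | $n^{3/5}L$ | $n^{3/5}L^{6/5}$ |

The first entry is the theorem of [12] with $\epsilon=0$, in fixed dimension and for a longer range of $L$. Our main concern is the dependence on $r$ and $\Lambda$. The exponents in [6, 11] are attained for odd orders, whereas an even order performs as well as the next odd one. Methods with other directions or with nonlinear recentering, such as [1, 7], are outside the class we study.

The argument runs as follows. We construct an LO block with two variables that oscillate $\Omega(\sqrt nL)$ times, at least one of which resembles an exponential function at any moment. Truncating the power series of an exponential and of its reciprocal changes their product in a direction that depends only on the parity of $r$. These errors accumulate, and only centering can offset them. A second, larger copy of the block keeps the steps short enough for this local analysis to apply.

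Several ingredients have precedents. Steering the path by a repeated constraint comes from [4, 13, 15]. A discretized conic was used as a hard instance by Powell [14]. Our treatment of even orders adapts the idea of a modified invariant from numerical integration [5].

We close this section with notation. For an $m\times n$ matrix $A$ of full row rank, consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1}$$
A *point* is a strictly feasible pair $(x,s)$. Operations on vectors are coordinatewise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A point has barrier parameter $\mu=x^Ts/n$ and *weights* $w=xs/\mu$. It is central if $w=\mathbf e$. For $\beta,\gamma\in(0,1)$, let
$$\mathcal N(\beta)=\{(x,s):\|w-\mathbf e\|\le\beta\},\qquad \mathcal W(\gamma)=\{(x,s):\gamma\mathbf e\le w\le\gamma^{-1}\mathbf e\}.$$
Note that $\mathcal N(\beta)\subset\mathcal W(1-\beta)$.

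## 2 IPMs of order $r$ and their loss of centrality

Given a point and a centering parameter $\sigma\in[0,1]$, let $(x(t),s(t))$, $0\le t<1$, be the analytic curve of points with
$$x(t)s(t)=(1-t)xs+t\sigma\mu\mathbf e=xs(\mathbf e+t\rho),\qquad \rho=\sigma/w-\mathbf e.\tag{2}$$
Write $X(t)=x(t)/x=\sum_kX_kt^k$ and $S(t)=s(t)/s=\sum_kS_kt^k$.

The subspaces $x^{-1}\ker A$ and $s^{-1}\operatorname{range}A^T$ are orthogonal complements for the inner product with weights $w$. Let $\Pi$ be the projection onto the first along the second. Comparing coefficients in (2) gives
$$X_k=\Pi\rho^{[k]},\quad S_k=(I-\Pi)\rho^{[k]},\qquad \rho^{[1]}=\rho,\quad \rho^{[k]}=-\sum_{j=1}^{k-1}X_jS_{k-j}\quad(k\ge2).\tag{3}$$

A *step of order $r$* and length $\theta\in(0,1]$ follows the arc
$$\Big(x\sum_{k=0}^rX_kt^k,\ s\sum_{k=0}^rS_kt^k\Big),\qquad 0\le t\le\theta,$$
to its endpoint $(x^+,s^+)$. For $r=1$ this is the usual Newton step. Put
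$$\lambda=\theta\sigma,\qquad \xi=\theta(1-\sigma),\qquad \lambda'=\lambda/(1-\xi).$$
By orthogonality, $\mu^+=(1-\xi)\mu$. Multiplying the two polynomials gives
$$w^+=(1-\lambda')w+\lambda'\mathbf e+\frac{wR}{1-\xi},\qquad R=\sum_{\substack{1\le j,k\le r\\ j+k>r}}X_jS_k\theta^{j+k}.\tag{4}$$

A *run of order $r$* starts at the central point with parameter $\mu_1$ and takes steps with parameters $(\sigma_k,\theta_k)$, $0\le k<N$. It stops as soon as $\mu\le\mu_0=e^{-L}\mu_1$. Steps with $\sigma_k=1$ are *correctors* and may have any order up to $r$. All other steps have order $r$, and those with $\sigma_k=0$ are *predictors*.

A run *lies in* a neighborhood if all its arcs do. It is *uniform* if all steps other than correctors use the same pair $(\sigma,\theta)$. Its total centering is $\Lambda=\sum_k\lambda_k$. For example, the MTY algorithm started at a central point produces a run of order $1$ in some $\mathcal N(\beta)$.

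In the next two lemmas, implicit constants depend only on $r$ and $\gamma$.

**Lemma 2.1.** *At a point of $\mathcal W(\gamma)$, define $X_k(\rho)$ and $S_k(\rho)$ by (3) for an arbitrary vector $\rho$, where $1\le k\le r+3$. Then $X_k(\rho)$ is homogeneous of degree $k$, and $\|X_k(\rho)\|=\mathcal O(\|\rho\|^k)$.*

*Let $(\tilde x,\tilde s)\in\mathcal W(\gamma)$ satisfy $\|\log(\tilde x/x)\|_\infty,\|\log(\tilde s/s)\|_\infty\le\varepsilon\le1$, and let $\|\rho\|,\|\tilde\rho\|\le H$. Then*
$$\|\tilde X_k(\tilde\rho)-X_k(\rho)\|=\mathcal O\big(\varepsilon H^k+H^{k-1}\|\tilde\rho-\rho\|\big).$$
*The same statements hold for $S_k$.*

*Proof.* The projections $\Pi$ and $I-\Pi$ have Euclidean norm at most $1/\gamma$. For a vector $v$, put $v_1=\Pi v$ and $v_2=v-v_1$. Then
$$\tilde\Pi(v_1x/\tilde x+v_2s/\tilde s)=v_1x/\tilde x,$$
so $\|\tilde\Pi v-\Pi v\|=\mathcal O(\varepsilon\|v\|)$. All claims now follow from (3) by induction, using $\|vv'\|\le\|v\|\|v'\|$. □

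For odd $r$, define
$$E=-(X_{r+1}+S_{r+1}),\qquad \Phi=0.$$
For even $r$, define
$$E=\frac r2(X_{r+2}+S_{r+2})-\frac12(X_1S_{r+1}+X_{r+1}S_1),\qquad \Phi=\frac{\theta^r}{(r+1)!}\sum_{j=0}^r(-1)^jj!\,(r-j)!\,X_jS_{r-j}.$$
Let $\Phi^+$ be the value of $\Phi$ at $(x^+,s^+)$, computed with the same $\sigma$ and $\theta$.

**Lemma 2.2.** *Consider a step of order $r$ from a point of $\mathcal W(\gamma)$, with $h=\theta\sqrt n$ at most a sufficiently small constant. Then its arc is strictly feasible, and*
$$\|R\|=\mathcal O(h^{r+1}),\qquad\|\Phi\|=\mathcal O(h^r),\qquad\|\theta^{r^*+1}E\|=\mathcal O(h^{r^*+1}).$$
*Moreover,*
$$\log w^++\Phi^+=\log\big((1-\lambda')w+\lambda'\mathbf e\big)+\Phi+\theta^{r^*+1}E+\mathrm{err},\tag{5}$$
*where $\|\mathrm{err}\|$ is $\mathcal O(h^{r^*+2})$ for odd $r$ and $\mathcal O(h^{r^*+2}+\theta h^r)$ for even $r$.*

*Proof.* All vector estimates are in the Euclidean norm. Since $\|\rho\|=\mathcal O(\sqrt n)$, Lemma 2.1 gives the first assertions. By (4),
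$$\log w^+-\log\big((1-\lambda')w+\lambda'\mathbf e\big)=\log\Big(\mathbf e+\frac R{\mathbf e+\theta\rho}\Big)=R+\mathcal O(\theta h^{r+1}+h^{2r+2}).$$
By (3), the coefficient of $\theta^{r+1}$ in $R$ is $-(X_{r+1}+S_{r+1})$. As $\theta\le h$, this proves (5) for odd $r$.

Let $r$ be even. Taking one more term, we have
$$R=-\theta^{r+1}(X_{r+1}+S_{r+1})-\theta^{r+2}(X_{r+2}+S_{r+2}+X_1S_{r+1}+X_{r+1}S_1)+\mathcal O(h^{r+3}).\tag{6}$$
Put $\varphi(t)=\frac1{(r+1)!}\sum_{j=0}^r(-1)^jX^{(j)}(t)S^{(r-j)}(t)$, so that $\Phi=\theta^r\varphi(0)$. Since $r$ is even, the derivative telescopes to
$$\varphi'=\frac{X^{(r+1)}S+XS^{(r+1)}}{(r+1)!}.$$
Hence
$$\varphi'(0)=X_{r+1}+S_{r+1},\qquad \varphi''(0)=(r+2)(X_{r+2}+S_{r+2})+X_1S_{r+1}+X_{r+1}S_1.$$

For $t\le\theta$, the exact curve (2) lies in $\mathcal W(\gamma/2)$. The vector $X^{(k)}(t)/(k!X(t))$ is the coefficient $X_k(\rho/(\mathbf e+t\rho))$ at the point $(x(t),s(t))$. By Lemma 2.1, $X(t)=\mathbf e+\mathcal O(h)$ and $X^{(k)}(t)=\mathcal O(n^{k/2})$ for $1\le k\le r+3$. The same holds for $S$. Taylor's theorem then shows that $x^+/x(\theta)$ and $s^+/s(\theta)$ are $\mathbf e+\mathcal O(h^{r+1})$.

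By (4), the new vector $\rho^+=\sigma/w^+-\mathbf e$ differs from $\rho/(\mathbf e+\theta\rho)$ by $\mathcal O(\sqrt n(\theta+h^{r+1}))$. The second part of Lemma 2.1 therefore gives
$$\Phi^+=\frac{\theta^r\varphi(\theta)}{\mathbf e+\theta\rho}+\mathcal O\big(h^r(\theta+h^{r+1})\big)=\Phi+\theta^{r+1}\varphi'(0)+\tfrac12\theta^{r+2}\varphi''(0)+\mathcal O(h^{r+3}+\theta h^r).$$
Here we used $2r+1\ge r+3$. Adding (6) cancels the terms of order $r+1$ and leaves $\theta^{r+2}E$. □

These estimates give the following upper bounds, which are proved in the Appendix.

**Theorem 2.3.** *Fix $r\ge1$ and $\beta,\bar\sigma\in(0,1)$. For every strictly feasible pair of problems (1), every $\mu_1>0$ and $1\le L\le n$, the following uniform runs of order $r$ exist in $\mathcal N(\beta)$.*

1. *For every integer $B\ge0$, a run of predictors and at most $B$ Newton correctors with*
$$N=\mathcal O\Big(\sqrt nL\Big(1+\Big(\frac{\sqrt nL}{1+B}\Big)^{1/r^*}\Big)\Big).$$
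2. *For every $\sigma\in[0,\bar\sigma]$, a run with all $\sigma_k=\sigma$ and*
$$N=\mathcal O\big(\sqrt nL\,(\sqrt n\min\{L,1/\sigma\})^{1/r^*}\big).$$

## 3 The discretized parabola construction

From now on $r$, $\gamma$ and $\bar\sigma$ are fixed. For $K\ge1$ and $\omega>0$, let
$$g_1(\tau)=e^{K\cos\omega\tau},\qquad g_2(\tau)=e^{K\sin\omega\tau},\qquad f_i(\tau)=\frac1\pi\int_{\mathbb R}\frac{g_i(\tau+\ell)}{1+\ell^2}\,d\ell.$$
For a smooth positive function $F$, let $E[F](\tau)$ be the expression $E$ evaluated on the scalar series $X(t)=F(\tau+t)/F(\tau)$ and $S(t)=1/X(t)$.

**Lemma 3.1.** *The numbers $K$ and $\omega$ can be chosen so that*
$$\min_\tau\,(-1)^r\big(E[f_1]+E[f_2]\big)(\tau)>0,\tag{7}$$
$$\gamma^{-3}\int_{\mathbb R}\frac{\sup_\tau|g_1(\tau+\ell)-g_1(\tau)|}{1+\ell^2}\,d\ell\le\frac14.\tag{8}$$

*Proof.* For $X(t)=e^{at}$ and $S(t)=e^{-at}$, substitution gives
$$E=(-1)^rC_ra^{r^*+1},$$
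where $C_r=2/(r+1)!$ for odd $r$ and $C_r=2(r+1)/(r+2)!$ for even $r$. In general, replacing $t$ by $at$ multiplies $E$ by $a^{r^*+1}$.

As $K\to\infty$, the Taylor coefficients of $g_i(\tau+t/(K\omega))/g_i(\tau)$ approach those of $e^{-t\sin\omega\tau}$ for $i=1$, and those of $e^{t\cos\omega\tau}$ for $i=2$. This is uniform in $\tau$ and $\omega$. Since $r^*+1$ is even, $\sin^{r^*+1}+\cos^{r^*+1}$ has a positive minimum. We can thus fix $K$ so that
$$(-1)^r\omega^{-r^*-1}(E[g_1]+E[g_2])$$
has a positive lower bound independent of $\omega$.

Now let $\omega\to0$. As functions of $\omega\tau$, the $f_i$ and each of their derivatives converge uniformly to the $g_i$ and their derivatives, by dominated convergence. The integral in (8) tends to zero for the same reason. Both conditions hold for small $\omega$. □

Fix such $K$ and $\omega$. Given $n$, $L\ge1$ and a density $D\ge1$, put
$$\delta=\sqrt{\frac{2\pi D}n},\qquad J=\Big\lceil\frac{D(L+4)}{2\delta}\Big\rceil,\qquad \tau_j=\frac jD,\qquad a_j=\sqrt{\frac n2}\,e^{1-\delta\tau_j}\quad(0\le j\le J).$$
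For $J+3\le n/2$, the *block* $\mathcal B(n,L,D)$ is the problem
$$\begin{array}{ll}\min&\sum_ja_j^2x_j\\[2pt] \text{s.t.}&\sum_jx_j=1,\\[2pt] &2\sum_ja_jx_j=q_1+\dots+q_{n-J-3},\\[2pt] &\sum_jg_i(\tau_j)x_j=p_i\qquad(i=1,2),\\[2pt] &x_0,\dots,x_J\ge0,\quad p\ge0,\quad q\ge0.\end{array}\tag{9}$$
It has $n$ variables and four equality constraints. In a block, the index $j$ always ranges over $0,\dots,J$.

The dual minimizes $v$ over $(v,u,z_1,z_2)$. Every $q$-variable has slack $u$, the variable $p_i$ has slack $z_i$, and $x_j$ has slack
$$s_j=a_j^2-2ua_j+v-\sum_iz_ig_i(\tau_j).$$
For $z=0$, the lines $s_j=0$ are tangent to the parabola $v=u^2$. Both problems are strictly feasible: take all $x_j,u,z_i>0$ and $v$ large. With $M=\sum_ja_jx_j$ and $Q=\sum_ja_j^2x_j$, the duality gap is $n\mu=Q+v$.

Define the *position* $\tau$ of a point by $u=a_0e^{-\delta\tau}$, and introduce the local quantities
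$$\ell_j=\frac{u-a_j}{\delta u}=\frac{1-e^{-\delta(\tau_j-\tau)}}\delta,\qquad (d,\zeta_i,\nu,\hat s_j)=\frac{(v-u^2,\ z_i,\ \mu,\ s_j)}{(\delta u)^2}.$$
Then $\hat s_j=\ell_j^2+d-\sum_i\zeta_ig_i(\tau_j)$ and $x_j=\nu w_j/\hat s_j$.

We also need the curve (2) in these coordinates. Keep $u,M,\nu,\ell_j,w$ and the normalizing factor $(\delta u)^2$ at their values for $t=0$. Write $t=\delta\hat t$ and $u(t)=u(1-\delta Y)$, and let $d$ and $\zeta$ vary along the curve. Then
$$\hat s_j(t)=(\ell_j-Y)^2+d-\sum_i\zeta_ig_i(\tau_j),\qquad x_j(t)=\frac{\nu w_j(1+\delta\hat t\rho_j)}{\hat s_j(t)}.\tag{10}$$
The four unknowns $(Y,d,\zeta_1,\zeta_2)$ satisfy
$$\begin{aligned}&\sum_jx_j(t)=1,\\ &\zeta_i\sum_jg_i(\tau_j)x_j(t)=\nu w_{p_i}(1+\delta\hat t\rho_{p_i})\qquad(i=1,2),\\ &Y+\frac uM(1-\delta Y)\sum_j\ell_j\big(x_j(t)-x_j\big)+\hat t\bar\rho=0,\end{aligned}\tag{11}$$
where $\bar\rho=\sigma\mu(n-J-3)/(2Mu)-1$. To obtain the last equation, sum (2) over the $q$-variables. This gives $M(t)u(t)=Mu(1+t\bar\rho)$, into which we substitute $a_j=u(1-\delta\ell_j)$.

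## 4 Neighborhood of the central path of a block

A point of a block is *admissible* if it lies in $\mathcal W(\gamma)$ and $e^{-L-1}\le\mu\le1$. We say that a statement holds *for fine blocks* if there are $D_0,\eta>0$ such that it holds whenever $D\ge D_0$ and $J\le\eta n$.

To prove such a statement, it suffices to consider arbitrary sequences of blocks and admissible points with $D\to\infty$ and $J/n\to0$. Limits and $o(1)$ refer to such sequences. Along them $\delta L\le4\pi J/n\to0$. Until $D$ is fixed, implicit constants depend only on $r,\gamma,\bar\sigma$.

**Lemma 4.1.** *Along every such sequence:*

1. *$u$ and $M$ are both $(1+o(1))\sqrt{n\mu/2}$. Hence $\delta\tau=1-\frac12\log\mu+o(1)$ and $\pi D\nu\to1$.*
2. *$D^{-1}\sum_j(1+\ell_j^2)^{-1}\to\pi$.*
3. *$\zeta_i\to0$ and $\hat s_j=\Theta(1+\ell_j^2)$. Eventually $x_j\le\gamma^{-3}D^{-1}(1+\ell_j^2)^{-1}$ for all $j$.*
4. *$\delta\sum_j|\ell_j|x_j\to0$.*

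*Proof.* Put $u_*=\sqrt{n\mu/2}$. Let bars denote division of $u,M,a_j$ by $u_*$, and of $Q,v$ by $u_*^2$. Then $\bar Q+\bar v=2$. The variables other than $q$ contribute at most $(J+3)\mu/\gamma$ to the gap, so $\bar M\bar u\to1$.

Choose a node $a_j$ adjacent to $u_*$ with $(\bar a_j-1)(\bar u-1)\ge0$. Since $s_j>0$ and $z_ig_i>0$,
$$\bar v\ge2\bar u\bar a_j-\bar a_j^2\ge2\bar u-1-(\bar a_j-1)^2=2\bar u-1-o(1).$$
Together with $\bar M^2\le\bar Q$, this gives $\bar M^2+(2-o(1))/\bar M\le3+o(1)$. The function $a^2+2/a$ on $a>0$ has its unique minimum $3$ at $a=1$. Part 1 follows.

By part 1, the nodes $\tau_j$ extend to distance at least $1/(3\delta)$ on both sides of $\tau$. Where $|\tau_j-\tau|$ is bounded, $\ell_j=\tau_j-\tau+o(1)$. For all $j$,
$$|\ell_j|\ge\tfrac12\min\{|\tau_j-\tau|,1/\delta\}.\tag{12}$$
Consequently, for $H\ge1$,
$$\frac1D\sum_{|\tau_j-\tau|>H}\frac1{1+\ell_j^2}\le\frac{16}H+\frac{8\pi(J+1)}n.\tag{13}$$
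Thus Riemann sums over the nodes, with continuous summands of size $\mathcal O((1+\ell_j^2)^{-1})$, converge to the corresponding integrals over $\mathbb R$. This proves part 2. It also shows that
$$\nu\sum_j(\ell_j^2+d_0)^{-1}\to d_0^{-1/2}\qquad\text{for every fixed }d_0>0.\tag{14}$$

Since $p_i\ge e^{-K}$, we have $\zeta_i=\nu w_{p_i}/p_i\to0$. Hence $\hat s_j=\ell_j^2+d+o(1)$, uniformly in $j$. Comparing $\nu\sum_jw_j/\hat s_j=1$ with (14) gives
$$\gamma^2-o(1)\le d\le\gamma^{-2}+o(1).$$
So eventually $\frac12\gamma^2\le\hat s_j/(1+\ell_j^2)\le2\gamma^{-2}$, and part 3 follows. Finally, by the Cauchy-Schwarz inequality,
$$\delta\sum_j|\ell_j|x_j\le\delta\Big(\sum_j\ell_j^2x_j\Big)^{1/2}=\mathcal O\big(\delta\sqrt{J/D}\big)=\mathcal O\big(\sqrt{J/n}\big).\qquad\square$$

**Proposition 4.2.** *For fine blocks, the position varies by at most $(r+2)\pi/\omega$ along any polynomial arc of degree at most $r$ that consists of admissible points.*

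*Proof.* We have $|p_1-g_1(\tau)|\le\sum_jx_j|g_1(\tau_j)-g_1(\tau)|$. By Lemma 4.1(3), (13) and (8), this is at most $1/2$ for fine blocks. Hence $p_1>1$ when $\omega\tau$ is an even multiple of $\pi$, and $p_1<1$ when it is an odd multiple.

If the position varied by more than $(r+2)\pi/\omega$, the arc would pass $r+2$ consecutive multiples in order. The polynomial $p_1-1$ would then change sign $r+1$ times, which is impossible. □

This already gives the bound of [12] with $\epsilon=0$, using four equality constraints.

**Corollary 4.3.** *For fine blocks, a curve in $\mathcal W(\gamma)$ that joins $\mu=1$ to $\mu=e^{-L}$ and consists of $N$ polynomial arcs of degree at most $r$ has $N=\Omega(\sqrt{n/D}\,L)$.*

*Proof.* Take a subcurve joining the two values on which $e^{-L}\le\mu\le1$. By Lemma 4.1(1), its position changes by at least $L/(4\delta)$. Apply Proposition 4.2. □

To turn Proposition 4.2 into a bound on step lengths, we need to know that $u$ moves.

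**Lemma 4.4.** *For fine blocks, at every admissible point and for every $\sigma\le\bar\sigma$, the curve (2) satisfies $|\dot u(0)|/u=\Omega(1)$.*

*Proof.* Let primes denote derivatives with respect to $\hat t$ at $0$, so that $Y'=-\dot u(0)/u$. Put $\Delta=|Y'|+|d'|+|\zeta_1'|+|\zeta_2'|$. By (10),
$$\frac{x_j'}{x_j}=\delta\rho_j+\frac{2\ell_jY'-d'+\sum_i\zeta_i'g_i(\tau_j)}{\hat s_j}.$$
Thus $p_i'/p_i=\mathcal O(\Delta+\delta)$. Since $\zeta_i\to0$, the middle equations of (11) give $\zeta_i'=o(1)(\Delta+1)$.

The first equation gives
$$d'\sum_jx_j/\hat s_j=\mathcal O(|Y'|+|\zeta_1'|+|\zeta_2'|+\delta).$$
The nodes with $|\ell_j|\le1$ show that $\sum_jx_j/\hat s_j=\Omega(1)$. Therefore $\Delta=\mathcal O(|Y'|)+o(1)$.

By Lemma 4.1(3) and (4), $\sum_j\ell_jx_j'=\mathcal O(\Delta)+o(1)$. Also $\bar\rho=\sigma-1+o(1)$ and $u/M\to1$. The last equation of (11) now yields $1-\bar\sigma\le\mathcal O(|Y'|)+o(1)$. □

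## 5 A lower bound for the truncation error

Define the *defect* of a point of a block by
$$\operatorname{def}=\frac1D\sum_j\frac{|w_j-1|}{1+\ell_j^2}.$$
It does not involve the weights of $p_1$ and $p_2$, which may be far from $1$.

**Proposition 5.1.** *There is $\varepsilon_0>0$ such that the following holds for fine blocks. At an admissible point with $\operatorname{def}\le\varepsilon_0$, and for $\sigma\le\bar\sigma$, the curve (2) satisfies:*

1. *$(-1)^r(E_{p_1}+E_{p_2})\ge c_1\delta^{-r^*-1}$ for a constant $c_1>0$.*
2. *If $u(t)/u=\sum_kU_kt^k$, then $(1-\bar\sigma)/4\le-U_1\le1$, and $U_k=\mathcal O(\delta^{1-k})$ for $2\le k\le r$.*
3. *For $1\le k\le r$, the coordinates of $X_k$ and $S_k$ that belong to $x_j$ are*
$$\mathcal O\Big(\delta^{-k}\Big(\delta+\frac1{1+|\tau_j-\tau|}\Big)\Big).$$

*Proof.* It suffices to show that every sequence as in Section 4 with $\operatorname{def}\to0$ has a subsequence on which these estimates hold. Pass to one along which $\sigma$ converges and $\tau$ converges modulo $2\pi/\omega$. We use the same letters for the limits. As $\operatorname{def}\to0$, the limit (14) remains true with the weights $w_j$ inserted. Hence $d\to1$ at the given points.

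Regard (10) and (11) as a system in the complex variables $(\hat t,Y,d,\zeta)$, on a fixed small polydisc about $(0,0,1,0)$. On this polydisc $|\hat s_j(t)|\ge(1+\ell_j^2)/2$, so the system is holomorphic.

The last sum in (11) equals
$$\nu\sum_jw_j\ell_j\Big(\frac1{\hat s_j(t)}-\frac1{\hat s_j(0)}\Big)+\delta\hat t\,\nu\sum_j\frac{w_j\rho_j\ell_j}{\hat s_j(t)}.$$
The second part tends to zero by Lemma 4.1(4). The summands of the first part are $\mathcal O((1+\ell_j^2)^{-1})$, as are those of the other sums in (11) after $\nu$ is factored out. Replacing $w_j$ by $1$ in these sums causes an error $\mathcal O(\operatorname{def})$.

Write $G=(\ell-Y)^2+d-\sum_i\zeta_ig_i(\tau+\ell)$. By (13), the system converges uniformly on the polydisc to
$$\frac1\pi\int\frac{d\ell}G=1,\qquad \frac{\zeta_i}\pi\int\frac{g_i(\tau+\ell)}G\,d\ell=0,\qquad Y+\frac1\pi\int\ell\Big(\frac1G-\frac1{1+\ell^2}\Big)d\ell=(1-\sigma)\hat t.$$
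For $\zeta=0$, the first equation reads $d^{-1/2}=1$. For $\zeta=0$ and $d=1$, the last reads $2Y=(1-\sigma)\hat t$. The limit system therefore has the solution
$$\zeta=0,\qquad d=1,\qquad Y=(1-\sigma)\hat t/2.$$
With the middle equations listed first, its Jacobian with respect to $(\zeta_1,\zeta_2,d,Y)$ at $\hat t=0$ is triangular. The diagonal entries are $f_1(\tau)$, $f_2(\tau)$, $-\frac12$ and $2$, so it is invertible.

Uniform convergence of holomorphic maps implies local uniform convergence of their derivatives. By the implicit function theorem, there are a fixed disc $|\hat t|\le t_0$ and a fixed neighborhood of $(Y,d,\zeta)=(0,1,0)$ in which (11) eventually has a unique solution. It is holomorphic in $\hat t$ and converges uniformly to the solution above. By uniqueness, it agrees with the curve (2) for small $\hat t\ge0$.

Part 2 follows from Cauchy's estimates for $Y$. By (10), on the disc both $s_j(t)/s_j-1$ and $x_j(t)/x_j-1$ are $\mathcal O(\delta+(1+|\ell_j|)^{-1})$. Cauchy's estimates and (12) give part 3.

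Finally, the Taylor coefficients of $p_i(\delta\hat t)$ converge to those of $f_i(\tau+(1-\sigma)\hat t/2)$. Moreover, $z_i(t)/z_i=(1+\delta\hat t\rho_{p_i})\,p_i/p_i(t)$. Hence
$$\delta^{r^*+1}E_{p_i}\to\Big(\frac{1-\sigma}2\Big)^{r^*+1}E[f_i](\tau),$$
and (7) gives part 1. □

In a wide neighborhood the defect need not be small. It does stay small under short steps, because the position passes each node only once.

**Lemma 5.2.** *There is $h_0>0$ such that the following holds for fine blocks. Suppose that a run of order $r$ in $\mathcal W(\gamma)$ from $\mu_1=1$ has $\sigma_k\le\bar\sigma$ and $\theta_k\sqrt n\le h_0$ for all $k$. Then $\operatorname{def}\le\varepsilon_0$ at every iterate $k<N$.*

*Proof.* The initial defect is zero. Suppose that the claim holds before an iterate $k'<N$, and let $k<k'$. Write $\tau^k$ for the position of iterate $k$, and note that $\theta_k/\delta\le h_0$. For small $h_0$, Proposition 5.1(2) shows that the position increases, with
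$$\tau^{k+1}-\tau^k=\Theta(\theta_k/\delta).$$
By Proposition 5.1(3), the coordinate of $R$ belonging to $x_j$ in step $k$ is
$$\mathcal O\Big(h_0^r\,\frac{\theta_k}\delta\Big(\delta^2+\frac1{(1+|\tau_j-\tau^k|)^2}\Big)\Big).$$
The centering term in (4) does not increase $|w_j-1|$. Therefore
$$|w_j^{k'}-1|=\mathcal O(h_0^r)\Big(\delta\sum_{k<k'}\theta_k+\sum_{k<k'}\frac{\tau^{k+1}-\tau^k}{(1+|\tau_j-\tau^k|)^2}\Big).$$
The first term in parentheses is at most $\delta L/(1-\bar\sigma)=\mathcal O(1)$. The second is $\mathcal O(1)$ by comparison with an integral, since the increments are positive and bounded. Lemma 4.1(2) now gives $\operatorname{def}=\mathcal O(h_0^r)\le\varepsilon_0$ for small $h_0$. □

## 6 An iteration-complexity lower bound for algorithms of order $r$

We now combine two blocks of different sizes. The larger one limits the step lengths, and the smaller one accumulates the truncation errors.

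**Theorem 6.1.** *Fix $r\ge1$ and $\gamma,\bar\sigma\in(0,1)$. There is $c_0>0$ such that, whenever $1\le L\le c_0\sqrt n$, some LO problem with $n$ variables and eight equality constraints has the following property.*

*Consider a run of order $r$ in $\mathcal W(\gamma)$ from $\mu_1=1$ to $\mu_0=e^{-L}$, assumed uniform if $r$ is even. Suppose that at least one of these conditions holds:*

- **(N)** *$\|w-\mathbf e\|\le1/\gamma$ at all iterates;*
- **(W)** *$\sigma_k\le\bar\sigma$ for all $k$.*

*Then*
$$N\ge c_0\sqrt nL\,\Big(1+\Big(\frac{\sqrt nL}{1+\Lambda}\Big)^{1/r^*}\Big).$$

*Proof.* Fix $D_0$ and $\eta$ for which the results of Sections 4 and 5 hold and $D^{-1}\sum_j(1+\ell_j^2)^{-1}\le4$. Fix $D\ge D_0$ with $2/(\gamma\sqrt D)\le\varepsilon_0$. Constants may now depend on $D$.

Let $\kappa\in(0,\frac12)$ be a small constant, and put $n_2=\lfloor\kappa n\rfloor$ and $n_1=n-n_2$. Our problem is the block-diagonal sum of $\mathcal B(n_1,L,D)$ and $\mathcal B(n_2,L,D)$. We choose $c_0$ after $\kappa$, small enough that both blocks are fine.

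The recursion (3) splits over the blocks. Both blocks start with barrier parameter $1$, and by orthogonality within each block their barrier parameters remain equal along every arc. Thus the run restricts to a run on each block with the same $(\sigma_k,\theta_k)$. Corollary 4.3, applied to the first block, gives
$$N=\Omega(\sqrt nL).\tag{15}$$

To treat the two cases together, define *effective parameters* $(\tilde\sigma_k,\tilde\theta_k)$. They are $(\sigma_k,\theta_k)$ in case (W) and $(0,\xi_k)$ in case (N). In case (N) we will use
$$\theta\rho=-\xi\mathbf e+\lambda(1/w-\mathbf e),\qquad\|\lambda(1/w-\mathbf e)\|\le\lambda/\gamma^2.\tag{16}$$

*Step 1: $\tilde\theta_k=\mathcal O(n^{-1/2})$, with a constant independent of $\kappa$.*

Work in the first block. The half of the arc with $t\le\theta/2$ is admissible. By Proposition 4.2, the relative change of $u$ along it is $\mathcal O(n^{-1/2})$. This change is a polynomial in $t$ of degree at most $r$, so Markov's inequality for polynomials gives
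$$\theta|\dot u(0)|/u=\mathcal O(n^{-1/2}).$$
In case (W), the claim follows from Lemma 4.4.

In case (N), (16) gives $\theta S_1(\rho)=\xi S_1(-\mathbf e)+S_1(\lambda(1/w-\mathbf e))$. The last vector has norm $\mathcal O(1)$. Its coordinates belonging to the $q$-variables are all equal, and there are at least $n_1/2$ of them. Each is therefore $\mathcal O(n^{-1/2})$. Lemma 4.4 with $\sigma=0$ now gives $\xi=\mathcal O(n^{-1/2})$.

From here on we work in the second block, and put
$$h_k=\tilde\theta_k\sqrt{n_2}=\mathcal O(\sqrt\kappa).$$

*Step 2: the defect is at most $\varepsilon_0$ at every iterate $k<N$.*

In case (W), this is Lemma 5.2 for small $\kappa$. In case (N), the Cauchy-Schwarz inequality gives $\operatorname{def}\le D^{-1}\gamma^{-1}\sqrt{4D}\le\varepsilon_0$.

*Step 3: the errors accumulate.*

If $r$ is even, the steps other than correctors have common effective parameters $(\tilde\sigma,\tilde\theta)$. We use these to define $\Phi$ at every iterate. For odd $r$, recall that $\Phi=0$. The quantity
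$$\Psi=\sum_{i=1}^2(\log w_{p_i}+\Phi_{p_i})$$
is $\mathcal O(1)$ at all iterates. We claim that, for constants $c_2,C>0$ independent of $\kappa$,
$$(-1)^r(\Psi^{k+1}-\Psi^k)\ge c_2h_k^{r^*+1}-C\big(\lambda_k+h_k^{r^*+2}+\chi\,\tilde\theta_kh_k^r\big),\tag{17}$$
where $\chi=1$ for even $r$ and $\chi=0$ for odd $r$.

In case (W), this follows from (5) and Proposition 5.1(1), because $\log((1-\lambda')w+\lambda'\mathbf e)-\log w$ is $\mathcal O(\lambda)$ in each coordinate.

In case (N), compare the actual step with the predictor step of length $\xi_k$ from the same point. For a corrector, the comparison step does nothing. The comparison step satisfies (17) without the term $\lambda_k$, again by (5) and Proposition 5.1(1). Both steps produce the same barrier parameter.

By homogeneity, (16) and Lemma 2.1,
$$\|\theta^iX_i(\rho)-\xi^iX_i(-\mathbf e)\|=\mathcal O(\lambda)\qquad(1\le i\le r),$$
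and likewise for $S_i$. The two endpoints therefore agree up to coordinatewise factors $1+\mathcal O(\lambda_k)$. If $\lambda_k$ is below a small constant, Lemma 2.1 shows that their values of $\Psi$ differ by $\mathcal O(\lambda_k)$. Otherwise the same holds because $\Psi$ is bounded. This proves (17).

*Step 4: summation.*

Fix $\kappa$ so small that the preceding steps apply and $Ch_k\le c_2/3$. For small $c_0$ we have $\xi_k\le\frac12$, so
$$\sum_k\tilde\theta_k\ge\sum_k\xi_k\ge L/2.$$

Suppose first that $r$ is even and $\tilde\theta n_2\le3C/c_2$. Then $N=\Omega(nL)$. This proves the theorem, since $r^*\ge3$ and $L\le\sqrt n$.

In all other cases $C\chi\tilde\theta_kh_k^r\le\frac13c_2h_k^{r^*+1}$. Summing (17) then gives
$$\sum_kh_k^{r^*+1}=\mathcal O(1+\Lambda).$$
By Hölder's inequality,
$$\Big(\frac{\sqrt{n_2}\,L}2\Big)^{r^*+1}\le\Big(\sum_kh_k\Big)^{r^*+1}\le N^{r^*}\sum_kh_k^{r^*+1}=\mathcal O\big(N^{r^*}(1+\Lambda)\big).$$
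Together with (15), this completes the proof. □

**Corollary 6.2.** *Fix $r,\beta,\gamma,\bar\sigma$, and let $1\le L\le c_0\sqrt n$ for a sufficiently small $c_0>0$. Consider runs of order $r$, uniform if $r$ is even. In the worst case over LO problems with $n$ variables and over $\mu_1$, the least number of steps is as follows.*

1. *For runs in $\mathcal N(\beta)$ made of predictors and at most $B$ correctors, it is*
$$\Theta\Big(\sqrt nL\Big(1+\Big(\frac{\sqrt nL}{1+B}\Big)^{1/r^*}\Big)\Big).$$
2. *For runs in $\mathcal W(\gamma)$ with all $\sigma_k\le\sigma$, where $\sigma\in[0,\bar\sigma]$, it is*
$$\Theta\big(\sqrt nL\,(\sqrt n\min\{L,1/\sigma\})^{1/r^*}\big).$$

*Proof.* The upper bounds are Theorem 2.3, with $\beta=1-\gamma$ in part 2. For the lower bound in part 1, apply case (N) with $\gamma=1-\beta$ and $\Lambda\le B$. In part 2, we have $\sum_k\xi_k\le L+1$, so $\Lambda\le2\sigma L/(1-\bar\sigma)$. Apply case (W). □

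## 7 Conclusion and future work

For the runs and the range of $L$ covered by Corollary 6.2, the iteration-complexity is now known up to a constant factor as a function of $n$, $L$ and the amount of centering. Raising the order reduces the price of centering less, but the exponent changes only at every second order. No fixed order removes the need for correctors: a predictor-corrector run in this class with $\mathcal O(\sqrt nL)$ steps needs $\Omega(\sqrt nL)$ of them in the worst case.

Three questions remain.

- For even $r$ and nonuniform runs, our only lower bound is that of Corollary 4.3. We do not know whether varying the step length can beat the exponent $1/(r+1)$.
- Our proof uses upper bounds on the weights along each arc, so it does not cover the one-sided neighborhood $w\ge\gamma\mathbf e$.
- Our constants come partly from limiting arguments. Explicit estimates would be needed to let $r$ grow with $n$.

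## 8 Appendix

*Proof of Theorem 2.3.* We may assume $\beta\le\frac14$. Let $T\in[n^{-1/2},n]$, and set
$$h=\theta\sqrt n=c_3(\sqrt nT)^{-1/r^*}$$
for a small constant $c_3>0$. Start at a point with $\|\log w\|\le\beta/8$, and take steps with fixed $(\sigma,\theta)$, where $\sigma\le\bar\sigma$. We claim that $\|\log w^k\|\le\beta/4$, and that the arcs up to iterate $k$ lie in $\mathcal N(\beta)$, as long as
$$\theta\min\{k,1/\lambda\}\le2T/(1-\bar\sigma).\tag{18}$$

We argue by induction. If $\|\log w\|\le\beta/4$, then $\|w-\mathbf e\|\le\beta/3$. By (4) and Lemma 2.2, the next arc has $\|w-\mathbf e\|\le\beta/3+\mathcal O(h^{r+1})\le\beta$.

By the mean value theorem,
$$\log\big((1-\lambda')w+\lambda'\mathbf e\big)=(\mathbf e-\alpha)\log w,$$
where all coordinates of $\alpha$ lie in $[\lambda'/2,2\lambda']$. Put $V=\log w+\Phi$, and let $\chi$ be as in (17). Equation (5) gives
$$\|V^+\|\le(1-\lambda/2)\|V\|+\mathcal O\big(\lambda h^r+h^{r^*+1}+\chi\theta h^r\big).$$
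Iterating this inequality and using (18), we obtain
$$\|\log w^k\|\le\beta/8+\mathcal O\big(h^r+h^{r^*}\sqrt nT+\chi h^rT\big).$$
Here $h\le c_3$ and $h^{r^*}\sqrt nT=c_3^{r^*}$. For even $r$, we also have $h^rT=c_3^r(Tn^{-r/2})^{1/(r+1)}\le c_3^r$. The claim follows for small $c_3$.

For part 2, take $T=\min\{L,1/\sigma\}$. At most $\lceil L/(\theta(1-\sigma))\rceil$ steps are needed, and (18) holds for all of them. This is the stated bound.

For part 1, take $P=\min\{B+1,\lfloor\sqrt nL\rfloor\}$ and $T=L/P$. Perform $P$ phases of $\lceil T/\theta\rceil\le2T/\theta$ predictor steps, with one full Newton corrector between consecutive phases. Along a corrector,
$$w(t)-\mathbf e=(1-t)(w-\mathbf e)+t^2wX_1S_1.$$
The standard orthogonality estimate gives
$$\|wX_1S_1\|\le\tfrac12\|\sqrt w\,\rho\|^2\le\|w-\mathbf e\|^2\le\beta/36.$$
Thus the corrector stays in $\mathcal N(\beta)$ and restores $\|\log w\|\le\beta/8$. The phases reduce $\log\mu$ by at least $PT=L$. They use at most $B$ correctors and at most
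$$3L/\theta=\mathcal O\big(\sqrt nL\,(\sqrt nL/P)^{1/r^*}\big)$$
steps, which is the stated bound. □
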